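# Every Pareto-Optimal Rate Vector of the Gaussian MIMO MAC Is the Only Pure Nash Outcome of a Decoding-Order Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fading multiple access channel whose $K$ multi-antenna users selfishly choose the covariance matrices of their Gaussian codebooks from convex sets. The base station decodes every user by perfect successive interference cancellation and controls only the distribution of the decoding order. Given a target rate vector $r$, we construct an explicit rule that sets this distribution from $r$ and the $2^K-1$ mutual informations produced by the users' current choices. The rule uses neither the users' constraints nor the optimal precoders. If $r$ is achievable under centralized control, every pure Nash equilibrium gives each user at least his target. If $r$ is moreover Pareto optimal, equilibria exist, they all yield exactly $r$, and no coalition can profit by deviating. Choosing a sum-capacity point as the target thus gives a sum-rate efficiency of exactly one, for any fading law, number of antennas and signal-to-noise ratio. A second rule, with a free parameter $\beta$, needs no target. When the users choose constant covariance matrices from compact convex sets, it has a unique equilibrium rate vector, whose smallest entry is within $(\ln K)/\beta$ nats of the max-min optimum.

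## I. Introduction

This paper deals with a decentralized multiple access channel (MAC). Several multi-antenna mobile stations transmit to one base station (BS), and each selects the power allocation (PA) policy that maximizes his own rate. The BS cannot impose a policy. Its only means of influence is the order in which it applies successive interference cancellation (SIC). We ask which points of the capacity region it can secure in this way.

The centralized problem is well understood [4], [5]. For fixed input covariances, the division of the sum-rate among users has been studied from the viewpoints of games and fairness in [6]–[8]. Equilibria in which the strategies are codes were studied for the interference channel in [9], and covariance games with a shared power constraint in [10]. The idea of steering selfish users through a service discipline was developed for queues by Shenker [11].

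Two lines of work are closest to ours. Belmega, Lasaulce, Debbah, Jungers and Dumont [1], following [2], draw the decoding order from a fixed distribution. They prove that the resulting game has a unique Nash equilibrium (NE), and their simulations show a sum-rate efficiency close to one. Lai and El Gamal [3] consider single-antenna users who know the channel, and let the order depend on the fading state. They show that this gives the corner points and the sum-rate point but not the rest of the boundary. To obtain the other points they pass to a repeated game.

We let the order depend on *what the users do*. For Gaussian codebooks, perfect SIC and convex strategy sets, this improves on [1] and [3] in four respects.

(i) Any prescribed Pareto-optimal point is reached exactly, in a one-shot game, with any fading law and any transmitter side information.

(ii) It is the outcome of *every* pure NE, and these equilibria resist coalitions. No equilibrium selection is needed.

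(iii) A misjudged target has a bounded cost. No user falls short of his target by more than the distance from the target vector to the capacity region.

(iv) Without any target, the max-min fair point can be approached arbitrarily closely, provided that the strategies are constant covariance matrices in compact sets.

The problem would be easy if the BS knew the optimal precoders and punished all others, or if it could discard decodable data. Our rules do neither. The whole available sum-rate is distributed at every strategy profile, so rate withheld from one user goes to the others and alters their incentives. The obvious rule, which always favors the users who are furthest below target, has equilibria at which everybody misses an achievable target (Example 2).

Our construction uses the potential of Hart and Mas-Colell [12], in the form that yields the egalitarian solution of Kalai and Samet [13]. The link between such potentials and non-cooperative games comes from [14], [15]. We prove two properties of this recursion for suitable nonlinear costs. First, the rates it produces are always decodable. For linear costs this is Sprumont's theorem on the Shapley value [16]. Second, the potential is convex and differentiable. We are not aware of an earlier statement of these properties for nonlinear costs.

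Sec. II gives the model and Sec. III constructs the two rules. Sec. IV contains the main theorem and its extension to the space-time policies of [1]. Sec. V analyzes the rule that needs no target. Sec. VI gives three examples that limit what any rule can do, and Sec. VII concludes.

## II. System Model

Let $\mathcal K=\{1,\dots,K\}$. The BS receives
$$Y=\sum_{k\in\mathcal K}\mathbf H_kX_k+Z,\qquad Z\sim\mathcal{CN}(0,\rho^{-1}\mathbf I).$$
The channel matrices are stationary, ergodic and known to the BS. Their joint law is arbitrary.

User $k$ employs a Gaussian codebook with covariance $\mathbf Q_k$, chosen from a nonempty convex set $\mathcal A_k$. A strategy may be a constant matrix or a function of the channel information available to the user. We require $\mathbb E\,\mathrm{Tr}(\mathbf H_k\mathbf Q_k\mathbf H_k^H)<\infty$.

We speak of the *compact case* when each $\mathcal A_k$ is a compact convex set of constant matrices and $\mathbb E\|\mathbf H_k\|^2<\infty$. This covers the trace constraints of [1].

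For $S\subseteq\mathcal K$ and $y\in\mathbb R^K$, write $y(S)=\sum_{k\in S}y_k$, $S-k=S\setminus\{k\}$ and $S+k=S\cup\{k\}$. Rates are in nats. A profile $\mathbf Q$ determines the set function
$$f_{\mathbf Q}(S)=\mathbb E\ln\Big|\mathbf I+\rho\sum_{k\in S}\mathbf H_k\mathbf Q_k\mathbf H_k^H\Big|.$$
It has the following standard properties.

**(P1)** It vanishes on $\emptyset$, is nondecreasing, and is submodular: $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$.

**(P2)** The value $f_{\mathbf Q}(S)$ depends only on the strategies of the users in $S$ and is concave in them. If its value at the midpoint of two profiles equals the average of its two values, then $\sum_{k\in S}\mathbf H_k\mathbf Q_k\mathbf H_k^H$ is almost surely the same at both profiles. This follows from the strict concavity of $\ln|\cdot|$.

**(P3)** Given two profiles, put $\mathbf Q_k(t)=(1-t_k)\mathbf Q_k+t_k\mathbf Q_k'$. By dominated convergence, $t\mapsto f_{\mathbf Q(t)}(S)$ is continuously differentiable on $[0,1]^K$. In the compact case, $f_{\mathbf Q}$ is continuous in $\mathbf Q$.

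Define
$$\mathcal P(f)=\{y\in\mathbb R^K: y(S)\le f(S)\text{ for all }S\},\qquad \mathcal B(f)=\{y\in\mathcal P(f):y(\mathcal K)=f(\mathcal K)\}.$$
A set $S$ is *tight* for $y\in\mathcal P(f)$ if $y(S)=f(S)$. We use two classical facts about functions satisfying (P1) [17], [4].

- Unions and intersections of tight sets are tight. Hence every maximal element of $\mathcal P(f)$ lies in $\mathcal B(f)$.
- $\mathcal B(f)$ is the convex hull of the $K!$ rate vectors obtained by SIC with a fixed order.

The rates achievable under centralized control form the convex set
$$\mathcal C=\mathbb R_+^K\cap\bigcup_{\mathbf Q}\mathcal P(f_{\mathbf Q}),$$
which we call the capacity region. A point of $\mathcal C$ is *Pareto optimal* if no other point of $\mathcal C$ is at least as large in every coordinate.

A *decoding rule* is a map $f\mapsto x(f)\in\mathcal B(f)$. The BS realizes $x(f)$ by drawing the decoding order at random. By Carathéodory's theorem, $K$ orders suffice. The BS commits to a rule, and the users play the game with utilities
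$$u_k(\mathbf Q)=x_k(f_{\mathbf Q}).$$
All equilibria below are in pure strategies. Except in Theorem 4, a user's covariance does not depend on the order drawn. In the terminology of [1], the PA is spatial.

## III. Construction of the Decoding Rules

Fix $r\in\mathbb R_+^K$ and $\beta>0$. Each rule is specified by a cost $c$, a concave increasing function $\psi$ with $c(\psi(z))=z$, and a shortfall function $g$:

| Rule | $c(d)$ | $\psi(z)$ | $g(S)$ |
|---|---|---|---|
| square-root | $([d]^+)^2$ | $\sqrt z$ | $\max_{T\subseteq S}\,[r(T)-f(T)]$ |
| logarithmic | $e^{\beta d}$ | $\beta^{-1}\ln z$ | $r(S)-f(S)$ |

For any real set function $f$ with $f(\emptyset)=0$, put $D(\emptyset)=0$ and, with $\ln0=-\infty$,
$$D(S)=\min\Big\{z\ge\max_{k\in S}D(S-k):\ \sum_{k\in S}\psi\big(z-D(S-k)\big)\ge g(S)\Big\}.\tag{1}$$
For $k\in S$, let
$$\Delta_k(S)=D(S)-D(S-k),\qquad d_k(S)=\psi(\Delta_k(S)).$$
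Then $\Delta_k(S)\ge0$, with strict inequality for the logarithmic rule. The number $d_k(S)$ is the share of the shortfall that user $k$ would bear if only the users in $S$ were present.

The next four lemmas hold for both rules and are proved in Appendix A.

**Lemma 1.** *Let $f$ be submodular. Then:*

*(a) $\Delta_k(T)\le\Delta_k(S)$ whenever $k\in T\subseteq S$;*

*(b) $\sum_{k\in S}d_k(S)=g(S)$ for every $S$;*

*(c) if $\Delta_k(S)=0$, then $\Delta_m(S)=\Delta_m(S-k)$ for all $m\in S-k$.*

**Lemma 2.** *As a function of $f\in\mathbb R^{2^K-1}$, each $D(S)$ is convex and nonincreasing, and it is differentiable at every submodular $f$. For the logarithmic rule, $D(\mathcal K)$ is strictly decreasing in every coordinate of $f$.*

The rule first grants user $k$ the rate $y_k=r_k-d_k(\mathcal K)$. It then hands any rate left over to users $1,2,\dots,K$ in turn:
$$x(f)=\text{the lexicographically largest vector of }\{x\in\mathcal P(f):x\ge y\}.\tag{2}$$

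**Lemma 3.** *For $f$ satisfying (P1), the vector $x(f)$ is well defined, lies in $\mathcal B(f)$, depends continuously on $f$, and satisfies*
$$c\big(r_k-x_k(f)\big)=D(\mathcal K)-D(\mathcal K-k).\tag{3}$$
*For the square-root rule there is a set $G$, tight for $x(f)$, such that $x_k(f)\le r_k$ on $G$ and $x_k(f)\ge r_k$ outside $G$.*

**Lemma 4.** *Let $f$ satisfy (P1), let $\emptyset\ne T\subseteq\mathcal K$, and put $L=\mathcal K\setminus T$. Then*
$$\max_{k\in T}c\big(r_k-x_k(f)\big)\le D(\mathcal K)-D(L)\le\sum_{k\in T}c\big(r_k-x_k(f)\big).\tag{4}$$
*If $w\in\mathbb R^T$ satisfies $w(S)\le f(S\cup L)-f(L)$ for all $S\subseteq T$, then*
$$D(\mathcal K)-D(L)\le\sum_{k\in T}c(r_k-w_k).\tag{5}$$

**Remark.** For $K=2$ and $g(\mathcal K)>0$, the square-root rule gives
$$d_1(\mathcal K)=\frac{g(\mathcal K)^2+g(\{1\})^2-g(\{2\})^2}{2g(\mathcal K)}.$$
If one instead solves the equations of Lemma 1(b) with $\psi(z)=z$ on $\mathbb R$ and $g=r-f$, the rates are the Shapley value of $f$ [12]. This is the fair SIC of [1].

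Let $\Phi(\mathbf Q)$ denote $D(\mathcal K)$ evaluated at $f_{\mathbf Q}$.

**Theorem 1.** *[Convex potential] Under either rule, $\Phi$ is convex, and every best response of a user minimizes $\Phi$ over that user's strategies. A profile that minimizes $\Phi$ in each strategy separately is a global minimizer. In particular, every NE $\mathbf Q$ is a global minimizer and satisfies*
$$\max_k c\big(r_k-u_k(\mathbf Q)\big)\le\Phi(\mathbf Q)\le\inf_{w\in\mathcal C}\sum_k c(r_k-w_k).\tag{6}$$

*Proof.* Convexity follows from Lemma 2 and (P2). In (3), the term $D(\mathcal K-k)$ does not depend on $\mathbf Q_k$, and $c$ is nondecreasing. A maximizer of $u_k$ therefore minimizes $\Phi$ over $\mathcal A_k$.

Suppose that $\mathbf Q$ minimizes $\Phi$ in each strategy separately, and let $\mathbf Q'$ be any profile. The function $\phi(t)=\Phi(\mathbf Q(t))$ is convex on $[0,1]^K$. By (P3) and Lemma 2 it is differentiable at $0$, and its partial derivatives there are nonnegative. Hence
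$$\Phi(\mathbf Q')=\phi(1,\dots,1)\ge\phi(0)+\sum_k\partial_k\phi(0)\ge\Phi(\mathbf Q).$$

The first inequality in (6) is (4) with $T=\mathcal K$. For the second, given $w\in\mathcal C$, choose $\mathbf Q'$ with $w\in\mathcal P(f_{\mathbf Q'})$ and apply (5) to $f_{\mathbf Q'}$ with $T=\mathcal K$. ∎

## IV. The Square-Root Rule

The following theorem is our main result.

**Theorem 2.** *[Exact implementation] Let the BS use the square-root rule with target $r\in\mathbb R_+^K$.*

*(i) Every NE satisfies $u_k\ge r_k-\mathrm{dist}(r,\mathcal C)$ for all $k$, where the distance is Euclidean. In particular, $u\ge r$ if $r\in\mathcal C$.*

*(ii) Let $r$ be a Pareto-optimal point of $\mathcal C$. Then the set of NE is the nonempty set $\{\mathbf Q:r\in\mathcal P(f_{\mathbf Q})\}$, and $u=r$ on it. At an NE, no coalition has a deviation that benefits one of its members and harms none of them.*

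*(iii) In the compact case, an NE exists for every $r$.*

*Proof.* Part (i) follows from (6), since $\sum_kc(r_k-w_k)\le\|r-w\|^2$.

For (ii), an NE has $u\ge r$ by (i). Since $u\in\mathcal C$, Pareto optimality gives $u=r$, and so $r\in\mathcal P(f_{\mathbf Q})$.

Conversely, let $r\in\mathcal P(f_{\mathbf Q})$. Then (5) with $T=\mathcal K$ and $w=r$ gives $\Phi(\mathbf Q)=0$. Thus $D$ vanishes on all sets, and $u(\mathbf Q)=r$ by (3) and Pareto optimality.

Suppose that a coalition $T$ deviates to a profile $\mathbf Q'$ with $u_k(\mathbf Q')\ge r_k$ for all $k\in T$. The value $D(\mathcal K\setminus T)$ does not depend on the strategies of $T$, so it is still zero. The upper bound in (4) then gives $\Phi(\mathbf Q')=0$. Hence *all* users obtain at least their targets at $\mathbf Q'$, and Pareto optimality forces $u(\mathbf Q')=r$. No member of $T$ has gained. Taking $|T|=1$ shows that $\mathbf Q$ is an NE.

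Part (iii) is proved in Appendix B. ∎

Parts (i) and (ii) allow strategies that depend on the channel state. They therefore apply to the model of [3].

*Nash equilibrium efficiency.* The sum-rate efficiency (SRE) of [1] is the ratio of the equilibrium sum-rate to the sum-capacity. A maximizer of $w(\mathcal K)$ over $\mathcal C$ is Pareto optimal. With such a point as the target, $\mathrm{SRE}=1$ at every NE.

*Uniqueness of the Nash equilibrium.* In the unitary-independent-unitary (UIU) model of [1], $\mathbf H_k=\mathbf V_k\tilde{\mathbf H}_k\mathbf W_k$, where $\mathbf V_k$ and $\mathbf W_k$ are deterministic unitary matrices. All entries of all the $\tilde{\mathbf H}_k$ are independent centered circular Gaussians. Call the model *nondegenerate* if every column of every $\tilde{\mathbf H}_k$ has an entry of positive variance.

**Corollary 1.** *For a nondegenerate UIU model with constant covariance matrices and a Pareto-optimal target, the NE profile is unique.*

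*Proof.* By Theorem 2(ii) and (P2), the set of NE is convex, and $f_{\mathbf Q}(\mathcal K)=r(\mathcal K)$ on it. By (P2), two NE therefore satisfy $\sum_k\mathbf H_k(\mathbf Q_k-\mathbf Q_k')\mathbf H_k^H=0$ almost surely. By continuity this holds on the whole support of the channel law, which is a product of linear spaces.

Set all channels but the $k$th to zero. This gives $\tilde{\mathbf H}_k\mathbf X\tilde{\mathbf H}_k^H=0$, where $\mathbf X=\mathbf W_k(\mathbf Q_k-\mathbf Q_k')\mathbf W_k^H$. The sum $v$ of the rows of $\tilde{\mathbf H}_k$ ranges over all row vectors, and $v\mathbf Xv^H=0$. Hence $\mathbf X=0$. ∎

*Determination of the Nash equilibrium.* The users find the optimal precoders through their own selfish updates.

**Theorem 3.** *[Best-response dynamics] Assume the compact case and either rule. At each step, let a user drawn independently and uniformly at random switch to a best response, with ties broken measurably. Almost surely, every limit point of the profiles minimizes $\Phi$. Under the square-root rule with a Pareto-optimal target, the rates converge to $r$ almost surely.*

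*Proof.* The function
$$\gamma(\mathbf Q)=\Phi(\mathbf Q)-\frac1K\sum_k\min_{\mathbf Q_k'\in\mathcal A_k}\Phi(\mathbf Q_k',\mathbf Q_{-k})$$
is continuous and nonnegative. By Theorem 1, it equals the expected decrease of $\Phi$ in one step, and it vanishes only at global minimizers. Since $\Phi\ge0$, we have $\mathbb E\sum_n\gamma(\mathbf Q^n)\le\Phi(\mathbf Q^0)$. Thus $\gamma(\mathbf Q^n)\to0$ almost surely, which proves the first claim. In the setting of the second claim, every minimizer has $\Phi=0$ and hence $u=r$, and $u$ is continuous. ∎

*Space-time power allocation.* In the main game of [1], user $k$ selects a covariance $\mathbf Q_k^{(\pi)}$ for each decoding order $\pi$. If the orders have probabilities $p_\pi$, his utility is his average SIC rate, and his constraint is
$$\bar{\mathbf Q}_k:=\sum_\pi p_\pi\mathbf Q_k^{(\pi)}\in\mathcal A_k.$$

Assume that the BS observes these policies. Call a user *steady* if his covariance is the same for all $\pi$. The BS first decodes the unsteady users, in order of index. It then applies the square-root rule to the network formed by the steady users, with their original targets. Unlike the rule of Theorem 2, this extension is not continuous.

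An equilibrium is now a profile that meets all the constraints and at which no user gains by a deviation that meets his own constraint, under the distribution $p$ that results from the deviation.

**Theorem 4.** *[Space-time policies] If $r$ is a Pareto-optimal point of $\mathcal C$, this game has an equilibrium, and every equilibrium yields the rates $r$.*

The proof is in Appendix C.

## V. The Logarithmic Rule

Theorem 2 is most useful when the BS knows a good target. With the logarithmic rule, $r$ serves only as a vector of offsets. The choice $r=0$ treats all users alike and requires no prior knowledge of the network.

In the compact case, let $x^*$ be a *max-min fair* point of $\mathcal C$. This means that the entries of $x^*-r$, sorted in increasing order, are lexicographically largest. Such a point exists and is Pareto optimal. For a single polymatroid it is the solution studied in [18], [19]. Here the covariances are optimized as well.

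**Theorem 5.** *[Implementation without a target] Assume the compact case, and let the BS use the logarithmic rule.*

*(i) An NE exists, and all NE give the same rate vector $u^\beta$. For a nondegenerate UIU model the NE profile is unique.*

*(ii) The equilibrium rates satisfy*
$$\min_k(u_k^\beta-r_k)\ \ge\ \max_{w\in\mathcal C}\min_k(w_k-r_k)-\frac{\ln K}{\beta}.\tag{7}$$
*Moreover, no coalition $T$ can raise the rate of each of its members by more than $(\ln|T|)/\beta$.*

*(iii) $u^\beta\to x^*$ as $\beta\to\infty$.*

*Proof.* (i) Since $c$ is strictly increasing, (3) and Theorem 1 show that the NE are exactly the minimizers of $\Phi$. These exist by compactness.

Let $\mathbf Q$ and $\mathbf Q'$ be two minimizers, with midpoint $\mathbf Q''$. We have $f_{\mathbf Q''}\ge(f_{\mathbf Q}+f_{\mathbf Q'})/2$. Strict inequality for some set would give $\Phi(\mathbf Q'')<\min\Phi$, by Lemma 2. So (P2) gives $\mathbf H_k\mathbf Q_k\mathbf H_k^H=\mathbf H_k\mathbf Q_k'\mathbf H_k^H$ almost surely for each $k$, and the rates agree. For the UIU model we conclude as in Corollary 1.

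(ii) Taking logarithms in (6) gives (7). Suppose that $T$ deviates from an NE and obtains rates $u'_k$. The value $D(\mathcal K\setminus T)$ is unchanged and $\Phi$ does not decrease, so (4) gives
$$\max_{k\in T}e^{\beta(r_k-u_k^\beta)}\le\sum_{k\in T}e^{\beta(r_k-u_k')}.$$
This is impossible if $u_k'>u_k^\beta+(\ln|T|)/\beta$ for all $k\in T$.

Part (iii) is proved in Appendix D. ∎

The error term in (7) does not depend on the fading law, the number of antennas or the signal-to-noise ratio.

## VI. Examples

All three examples use deterministic channels and $\rho=1$.

**Example 1 (a fixed distribution of orders is not enough).** Let $\mathbf H_1=\mathrm{diag}(\sqrt3,\sqrt2)$, $\mathbf H_2=\mathrm{diag}(\sqrt2,\sqrt3)$ and $\mathrm{Tr}\,\mathbf Q_k\le1$. The output covariance has trace at most $8$, with equality only at $\mathbf Q_1=\mathrm{diag}(1,0)$, $\mathbf Q_2=\mathrm{diag}(0,1)$. There it equals $4\mathbf I$, so this is the only profile that achieves the sum-capacity.

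Under a fixed distribution, some user is decoded last with probability $p\ge1/2$. If he shifts power to his other antenna, his rate has derivative
$$-\tfrac34+2p+\tfrac12(1-p)\ge\tfrac12.$$
Thus $\mathrm{SRE}<1$ for every fixed distribution, with spatial or space-time policies. Since the channel is deterministic, letting the order depend on the channel state does not help.

**Example 2 (the obvious adaptive rule fails).** Consider any rule that maximizes $\min_k(x_k-r_k)$ over $\mathcal B(f)$. Take three parallel unit-gain subchannels and three users of power $7$. All users can use one common subchannel. Users 1 and 2 each have a private subchannel as well.

Let user 3 use full power. For $k=1,2$, let user $k$ put power $a_k$ on the common subchannel and $7-a_k$ on his private one. The values of $e^{f(S)}$ at two such profiles are:

| $(a_1,a_2)$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\mathcal K$ |
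|---|---|---|---|---|---|---|---|
| $(1,3)$ | 14 | 20 | 8 | 175 | 63 | 55 | 420 |
| $(2,2)$ | 18 | 18 | 8 | 180 | 60 | 60 | 432 |

Put $x=(\frac12\ln175,\frac12\ln175,\ln2.4)$, $\delta=\frac13\ln\frac{36}{35}$ and $r_k=x_k+\delta$. The second profile supports $r$. At the first profile, $x\in\mathcal B(f)$ and all its offsets equal $-\delta$, so the rule returns $x$. We show that the first profile is an NE.

Suppose that user $k$ deviates, producing $f'$ and rates $x'$ with $x_k'>x_k$. The new max-min value is $t'=\min_{S\ne\emptyset}(f'(S)-r(S))/|S|$, and $x'_m-r_m=t'$ for all $m$ in a minimizing set $S$. If $k\in S$, then $t'>-\delta$. If $k\notin S$, then $f'(S)=f(S)$ and $t'\ge-\delta$. In both cases $x'\ge x$, so the deviation must increase $f$ on every set that contains $k$ and is tight for $x$.

The sets $\{1,2\}$ and $\mathcal K$ are tight. By Hadamard's inequality, it suffices to test diagonal deviations at full power.

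- User 3 cannot increase $f(\mathcal K)$.
- User 2 cannot increase $f(\{1,2\})$, because $7(2+a_2)(8-a_2)\le175$.
- User 1 needs both $5(4+a_1)(8-a_1)>175$ and $5(11+a_1)(8-a_1)>420$. The first requires $a_1>1$ and the second requires $a_1<1$.

Hence all three users miss an achievable target at an NE.

It follows that, for this $r$, no rule satisfies (7) with zero error at every NE of every compact-case game. Singleton strategy sets would force such a rule to be of the type just considered.

**Example 3 (a target is needed for the sum-capacity).** No single two-user rule makes a sum-capacity profile an NE on all channels. Consider $f(\{1\})=f(\{2\})=\ln9$ and $f(\mathcal K)=\ln17$. The rule gives some user, say user 1, a rate of at least $\frac12\ln17$.

Now take three parallel subchannels and unit powers. User 1 has power gains $(8,2,2)$. User 2 reaches only the first subchannel, with power gain $8$. By water-filling, the sum-capacity requires user 1 to allocate $(0,\frac12,\frac12)$. His rate is then at most $\ln4<\frac12\ln17$. By moving all his power to the first subchannel, he reproduces the set function above and gains.

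## VII. Conclusions

With Gaussian codebooks, perfect SIC and convex strategy sets, control of the decoding order is enough to make any Pareto-optimal point of the MIMO MAC capacity region the only pure equilibrium outcome. The loss observed with fixed coordination disappears once the order responds to the users' choices. The BS needs $K$ target rates and the mutual informations currently produced. In the compact case it can do without the targets and still approach the max-min fair point arbitrarily closely.

The rules evaluate all $2^K-1$ nonempty subsets of users. We do not know whether a rule of polynomial complexity can give the same guarantees, and we have not bounded the speed of convergence in Theorem 3.

## Appendix A

### A. Proof of Lemma 1

The function $e(S)=r(S)-f(S)$ is supermodular, and so is $g$. For the square-root rule, choose $A\subseteq S$ and $B\subseteq T$ attaining $g(S)$ and $g(T)$. Then
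$$g(S)+g(T)\le e(A\cup B)+e(A\cap B)\le g(S\cup T)+g(S\cap T).$$

Put $s(S)=\sum_{k\in S}d_k(S)$. By (1), $s(S)\ge g(S)$. For distinct $k,l\in S$, put
$$\delta_{kl}(S)=D(S)-D(S-k)-D(S-l)+D(S-k-l).$$
This equals both $\Delta_k(S)-\Delta_k(S-l)$ and $\Delta_l(S)-\Delta_l(S-k)$.

We prove by induction on $|S|$ that all $\delta_{kl}(S)\ge0$ and that (b) and (c) hold for $S$. The first statement gives (a). The empty set is trivial.

Suppose that $\delta_{kl}(S)<0$. Then
$$d_k(S)<d_k(S-l),\qquad d_l(S)<d_l(S-k).\tag{8}$$
For any other $m\in S$, write
$$a=\Delta_m(S),\quad b=\Delta_m(S-k),\quad b'=\Delta_m(S-l),\quad a'=\Delta_m(S-k-l).$$
The induction hypothesis gives $a'\le b$, $a'\le b'$ and
$$a+a'-b-b'=\delta_{kl}(S)-\delta_{kl}(S-m)<0.$$
Thus $b$ and $b'$ lie in the interval $[a',b+b'-a']$. Since $\psi$ is increasing and concave,
$$\psi(a)+\psi(a')\le\psi(b+b'-a')+\psi(a')\le\psi(b)+\psi(b').$$
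Summing over $m$ and adding (8), we obtain
$$s(S)+s(S-k-l)<s(S-k)+s(S-l).$$
But $s(S)\ge g(S)$, and $s=g$ on the three smaller sets. This contradicts the supermodularity of $g$.

If $\Delta_k(S)=0$, then $0\le\Delta_k(S-m)\le\Delta_k(S)=0$ for each $m\in S-k$. Hence $\delta_{km}(S)=0$, which is (c).

If all $\Delta_k(S)$ are positive, minimality in (1) gives (b). Otherwise the rule is the square-root rule and some $\Delta_k(S)=0$. Then (c) gives $s(S)=s(S-k)=g(S-k)\le g(S)$, so (b) holds in this case too. ∎

### B. Proof of Lemma 2

The function
$$F(a,\gamma)=\min\Big\{z\ge\max_ka_k:\sum_k\psi(z-a_k)\ge\gamma\Big\}$$
is finite and nondecreasing in each argument. Its epigraph is convex, because $\psi$ is concave and increasing. Also, $g(S)$ is convex and nonincreasing in $f$. By induction, $D(S)$ is convex and nonincreasing in $f$. In particular it is locally Lipschitz. For the logarithmic rule, $F$ is strictly increasing in each argument, which gives the strict monotonicity.

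We prove differentiability at a submodular $f$ by induction on $|S|$. Let $N=\{k\in S:\Delta_k(S)=0\}$.

*Case $N=\emptyset$.* Near $f$, the value $D(S)$ solves $\sum_k\psi(D(S)-D(S-k))=g(S)$, with positive arguments of $\psi$. By the implicit function theorem, it suffices to show that $g(S)$ is differentiable at $f$. This is clear for the logarithmic rule. For the square-root rule, Lemma 1 gives $g(S)\ge d_k(S)+g(S-k)>g(S-k)$ for all $k\in S$. So the maximum defining $g(S)$ is attained only at $T=S$, and $g(S)$ is affine near $f$.

*Case $N\ne\emptyset$.* This occurs only for the square-root rule. For distinct $k,l\in N$, the function $D(S-k)-D(S-k-l)$ is nonnegative on all of $\mathbb R^{2^K-1}$. It vanishes at $f$ by Lemma 1(a), so its gradient there is zero. The same holds with $k$ and $l$ exchanged. Therefore the functions $D(S-k)$, $k\in N$, have a common gradient at $f$. Their common value at $f$ is $D(S)$.

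Let $\tilde f$ be at a small distance $\eta$ from $f$, and use tildes for the quantities it defines. Put $\mu=\max_{k\in N}\tilde D(S-k)$. For small $\eta$, this is also the maximum over all $k\in S$. The square root is Lipschitz near each positive number $\Delta_k(S)$. Together with Lemma 1(b), this gives a constant $A$ such that
$$\sum_{k\in S\setminus N}\sqrt{\mu-\tilde D(S-k)}\ \ge\ \tilde g(S)-A\eta.$$
The number $z=\mu+A^2\eta^2$ is then admissible in (1) for $\tilde f$, because each $k\in N$ contributes at least $A\eta$ to the sum. Hence
$$\mu\le\tilde D(S)\le\mu+A^2\eta^2.$$
So $D(S)$ is differentiable at $f$, with the common gradient found above. ∎

### C. Proof of Lemma 3

By Lemma 1,
$$y(S)\le r(S)-\sum_{k\in S}d_k(S)=r(S)-g(S)\le f(S).$$
Thus $y\in\mathcal P(f)$. The vector (2) is obtained by raising the coordinates of $y$ one after another, each by the smallest remaining slack of a set that contains it. It is therefore continuous in $f$. It is maximal in $\mathcal P(f)$, so it lies in $\mathcal B(f)$.

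For the logarithmic rule, $y(\mathcal K)=f(\mathcal K)$. Hence $x(f)=y$, and (3) holds.

For the square-root rule, choose $G$ with $r(G)-f(G)=g(\mathcal K)$. The shares are nonnegative, so
$$g(\mathcal K)=\sum_{k\in\mathcal K}d_k(\mathcal K)\ge\sum_{k\in G}d_k(\mathcal K)\ge g(G)\ge r(G)-f(G)=g(\mathcal K).$$
Equality holds throughout. Hence $G$ is tight for $y$, and $d_k(\mathcal K)=0$ outside $G$. On $G$ we have $x_k(f)=y_k=r_k-\sqrt{\Delta_k(\mathcal K)}$. Outside $G$ we have $x_k(f)\ge r_k$ and $\Delta_k(\mathcal K)=0$. This proves (3) and the last claim. ∎

### D. Proof of Lemma 4

For $k\in T$ we have $D(L)\le D(\mathcal K-k)$. With (3), this gives the lower bound in (4). For the upper bound, add the users of $T$ to $L$ one at a time and apply Lemma 1(a).

For (5), let $b_k=r_k-w_k$ for the logarithmic rule and $b_k=[r_k-w_k]^+$ for the square-root rule. For every $S\subseteq T$,
$$g(S\cup L)-g(L)\le b(S).$$
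This is immediate for the logarithmic rule. For the square-root rule, choose $A\subseteq S\cup L$ attaining $g(S\cup L)$. With $e=r-f$, supermodularity gives
$$e(A)\le e(A\cap L)+e(A\cup L)-e(L)\le g(L)+b(S).$$

By Lemma 1, it follows that
$$\sum_{k\in S}d_k(S\cup L)=g(S\cup L)-\sum_{m\in L}d_m(S\cup L)\le g(S\cup L)-g(L)\le b(S).$$
So every nonempty $S\subseteq T$ contains a user $k$ with $d_k(S\cup L)\le b_k$. For this user,
$$D(S\cup L)-D\big((S-k)\cup L\big)\le c(r_k-w_k).$$
Starting from $S=T$, remove such a user at each step and add the inequalities. ∎

## Appendix B

We prove Theorem 2(iii). Among the minimizers of $\Phi$, choose a profile $\mathbf Q$ whose rate vector $u$ is lexicographically largest. This is possible by compactness and continuity. Suppose that user $k$ has a deviation leading to a profile $\mathbf Q'$ with rates $u'$, where $u_k'>u_k$.

By (3), $\Phi(\mathbf Q')\le\Phi(\mathbf Q)$. So $\mathbf Q'$ is also a minimizer, and $c(r_k-u_k')=c(r_k-u_k)$. Since $u_k'>u_k$, both costs are zero. By Lemma 1(c), at both profiles the shares of the other users equal $d_m(\mathcal K-k)$, which does not depend on $\mathbf Q_k$. The vector $y$ in (2) is therefore the same at both profiles.

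Put $z_k=u_k$ and $z_m=(1-\epsilon)u_m'+\epsilon u_m$ for $m\ne k$. Then $z\ge y$. For small $\epsilon>0$ we also have $z\in\mathcal P(f_{\mathbf Q'})$. Indeed, the constraints not involving $k$ hold for both $u$ and $u'$. Those involving $k$ have slack at least $u_k'-u_k$ when $\epsilon=0$.

By (2), $u'$ is lexicographically at least $z$. If $u$ and $u'$ first differ at an index $m<k$, this gives $u_m'>u_m$. Otherwise they first differ at $k$. In both cases $u'$ is lexicographically larger than $u$, which contradicts the choice of $\mathbf Q$. ∎

## Appendix C

We prove Theorem 4. Let $M$ be the set of steady users, and let $k\notin M$ be a user who meets his constraint. Denote by $f$ and $x$ the set function and the rates of the spatial game on $M+k$ at the profile $(\mathbf Q_M,\bar{\mathbf Q}_k)$.

In every order used, $k$ is decoded before all of $M$. Removing any further interference and applying concavity gives
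$$u_k\le f(M+k)-f(M)\le x_k.\tag{9}$$
The second inequality holds because $x\in\mathcal B(f)$. User $k$ obtains $x_k$ by playing $\bar{\mathbf Q}_k$ steadily. Thus every admissible unsteady strategy is matched by a steady one, and the equilibria of Theorem 2(ii) remain equilibria.

Now take any equilibrium. The users of $M$ are at an NE of the spatial game on $M$, in which their targets are achievable. By Theorem 2(i), they obtain at least their targets.

Suppose that some $k\notin M$ has $u_k<r_k$, and take $f$ and $x$ as above. The previous paragraph gives $f(S)\ge r(S)$ for all $S\subseteq M$. Since $k$ cannot gain, equality holds throughout (9), and $\bar{\mathbf Q}_k$ is a best response in the spatial game on $M+k$. Equality in (9) also shows that $M$ is tight for $x$.

Let $G$ be the tight set of Lemma 3. Then $G\cap M$ is tight, so
$$x(G\cap M)=f(G\cap M)\ge r(G\cap M).$$
Since $x\le r$ on $G$ and $x\ge r$ outside $G$, it follows that $x_m\ge r_m$ for all $m\in M$.

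By (3), each user of $M$ therefore minimizes the potential of $M+k$ over his own strategies. So does $k$. By Theorem 1, the potential is at its global minimum. This minimum is zero by (5), because the targets are achievable. Then $u_k=x_k\ge r_k$, a contradiction.

We have shown that $u\ge r$. By concavity, $u(S)\le\sum_\pi p_\pi f_{\mathbf Q^{(\pi)}}(S)\le f_{\bar{\mathbf Q}}(S)$ for all $S$. So $u\in\mathcal C$, and Pareto optimality gives $u=r$. ∎

## Appendix D

We prove Theorem 5(iii). Choose $\mathbf Q^*$ with $x^*\in\mathcal P(f_{\mathbf Q^*})$. Let $t_1<\dots<t_J$ be the distinct values of $x_k^*-r_k$. Put $L_0=\emptyset$ and $L_j=\{k:x_k^*-r_k\le t_j\}$.

*Claim.* Suppose that a profile $\mathbf Q$ satisfies $x^*(S)\le f_{\mathbf Q}(S)$ for all $S\subseteq L_j$. Then $f_{\mathbf Q}(L_j)=x^*(L_j)$, and $\sum_{k\in L_j}\mathbf H_k\mathbf Q_k\mathbf H_k^H$ is almost surely the same as at $\mathbf Q^*$.

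If $L_j$ were not tight, some user of $L_j$ would belong to no tight subset of $L_j$. Raise his rate slightly and set the rates outside $L_j$ to zero. This gives a point $z\in\mathcal C$. For small $\epsilon$, the point $(1-\epsilon)x^*+\epsilon z\in\mathcal C$ improves one user of $L_j$ and leaves the others of $L_j$ unchanged. All offsets outside $L_j$ stay above $t_j$. This contradicts max-min fairness.

The resulting equality holds at $\mathbf Q$, at $\mathbf Q^*$ and at their midpoint. Property (P2) then completes the proof of the claim.

Take any sequence $\beta\to\infty$ along which equilibria $\mathbf Q^\beta$ and their rates converge, say to $\hat{\mathbf Q}$ and $\hat u\in\mathcal P(f_{\hat{\mathbf Q}})$. We show by induction that $\hat u\ge x^*$ on $L_j$. The case $j=0$ is empty.

Assume the statement for some $j<J$, and put $L=L_j$ and $T=\mathcal K\setminus L$. The claim applies to $\hat{\mathbf Q}$ and to $\mathbf Q^*$. Hence, at the profile $(\hat{\mathbf Q}_L,\mathbf Q_T^*)$,
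$$f(S\cup L)-f(L)=f_{\mathbf Q^*}(S\cup L)-x^*(L)\ge x^*(S)\qquad(S\subseteq T).$$
By continuity, there are numbers $\epsilon_\beta\to0$ such that $w_k=x_k^*-\epsilon_\beta$ satisfies the hypothesis of (5) at $(\mathbf Q_L^\beta,\mathbf Q_T^*)$. The value $D(L)$ is the same at this profile and at $\mathbf Q^\beta$. Therefore (4), Theorem 1 and (5) give
$$\max_{k\in T}e^{\beta(r_k-u_k^\beta)}\le\Phi(\mathbf Q^\beta)-D(L)\le\Phi(\mathbf Q_L^\beta,\mathbf Q_T^*)-D(L)\le Ke^{-\beta(t_{j+1}-\epsilon_\beta)}.$$
Taking logarithms, dividing by $\beta$ and passing to the limit gives $\hat u_k-r_k\ge t_{j+1}$ on $T$. Hence $\hat u\ge x^*$ on $L_{j+1}$.

Finally $\hat u\ge x^*$ and $\hat u\in\mathcal C$, so $\hat u=x^*$. By compactness, $u^\beta\to x^*$. ∎
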